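\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textbf{#1}}\ }

\begin{document}
\begin{frontmatter}

\title{Rate-Optimal Preview-Free Control of Linear Systems\\ with Time-Varying Input and Measurement Delays\\ via Randomized Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prediction horizon of a time-varying input delay depends on future values of the delay. We determine what feedback can achieve without this preview. The plant is linear, controllable and observable. The delays are exogenous, have round-trip time at most $R$, preserve order with two-sided rate bounds, and are revealed after the fact by time stamps. For every closed, translation-invariant family of such delays, we give a variational formula for the best almost sure exponential rate of the noise-free loop over all causal controllers, including nonlinear and randomized ones. One randomized linear output-feedback law, which is not told the family, attains this rate for all families at once. It drives the state to zero faster than any exponential whenever the $\epsilon$-entropy rate of the family is at most $bR^{-1}\ln\ln(1/\epsilon)$ for small $\epsilon$, with $b<1$. This covers admissible delays generated by bounded solutions of smooth ODEs, including chaotic ones. The bound on $b$ cannot be raised above one, and randomization cannot be dropped in general. Whenever the optimal exponent is negative, a finite-memory version of the law is input-to-state stable in a moment of small order.
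\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Latency in a networked control loop changes with traffic and computational load. Time stamps tell the controller how long its earlier commands took to arrive. They do not tell it how long the next command will take.

Predictor feedback needs precisely this missing number. It compensates arbitrarily long time-varying delays \cite{artstein,krstic}, but its horizon is obtained by inverting $t\mapsto t-D(t)$, which involves future values of $D$. Bhan, Krsti\'c and Shi \cite{bks} treat the inversion as an operator to be learned over a compact family of delays, and they establish output-feedback stability when the horizon error is uniformly small. Their operator still takes the future delay as its input, and it is trained on a family chosen in advance.

Designs without preview typically assume that the delay stays close to a nominal one or varies slowly \cite{bk,kk,lps,bmp}, or that it is random with a known law \cite{nilsson}. Unknown delays of arbitrary size can be handled when they are constant \cite{md,bpk}. The recent design in \cite{zfw} also covers an unknown fast-varying measurement delay for integrators, but not an unknown fast-varying input delay. The analysis in \cite{jung} treats the delay estimation error as a disturbance.

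In this work we ask which families of delays can be compensated without preview, at what rate, and whether the family has to be known. The plant is controllable and observable, and the delays are exogenous and satisfy Assumptions \ref{as:1} and \ref{as:2}. The contributions are as follows.
\begin{itemize}
\item \emph{We identify the best almost sure rate for each plant and each family of delays.} It equals a variational quantity $\chi(\F)$. In particular, $\chi(\F)<0$ is necessary and sufficient for almost sure exponential stabilization, and it implies a robust moment estimate (Theorem \ref{thm:main}, Corollary \ref{cor:iss}).
\item \emph{We construct one controller that attains this rate for every family and every stationary ergodic random delay.} Prior knowledge of the family or of the law therefore has no effect on the achievable asymptotic rate. In the noise-free loop, the input delay need not even be measured (Corollary \ref{cor:blind}).
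\item \emph{We find the sharp entropy condition that guarantees convergence at every rate.} Any finite entropy is allowed, and the threshold lies at $\ln\ln(1/\epsilon)$ per round trip (Theorem \ref{thm:guess}). For plants with a sufficiently unstable real mode, there are families just above the threshold that defeat all controllers, and families of finite entropy that defeat all deterministic ones (Theorem \ref{thm:sharp}).
\end{itemize}

The closest limit known to us is the control capacity of Ranade and Sahai \cite{rs}, for a scalar discrete-time plant with i.i.d.\ actuator gains of known law. The logarithmic criterion, and the observation that an atom in that law gives infinite capacity, come from their work. Competing with a countable class of strategies in order to be optimal for all stationary laws is an idea from universal prediction and portfolio selection \cite{algoet,fmg,glu}. We also use exponential weights and version spaces \cite{cbl}, and act-and-wait control \cite{insperger}.

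\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|f\|_I$ for the essential supremum of $|f|$ on $I$. The time shift is $(S_tf)(s)=f(t+s)$.

\section{Problem formulation}\label{sec:problem}

We consider
\begin{subequations}\label{eq:plant}
\begin{align}
\dot Z(t)&=AZ(t)+BU(\phi_1(t))+w(t),\\
Y(t)&=CZ(\phi_2(t))+v(t),
\end{align}
\end{subequations}
where $Z\in\R^n$, $U\in\R^m$, $(A,B)$ is controllable and $(C,A)$ is observable. The disturbances $w,v$ are zero unless stated otherwise. The delay times are $\phi_i(t)=t-D_i(t)$ for $i=1,2$. We set $\phi_0=\phi_1\circ\phi_2$ and call $D_0(t)=t-\phi_0(t)$ the round-trip delay. Fix $R>0$ and $0<\underline\pi<1<\overline\pi$.

\begin{assumption}\label{as:1}
$D_1\ge0$, $D_2\ge0$ and $D_0\le R$ on $\R$.
\end{assumption}
\begin{assumption}\label{as:2}
$\phi_1$ and $\phi_2$ are Lipschitz, with $\underline\pi\le\dot\phi_i\le\overline\pi$ almost everywhere.
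\end{assumption}

These are the standard predictor assumptions \cite{krstic,bks}, without continuous differentiability or strict positivity. They imply $D_1,D_2\le R$.

The measurement received at time $t$ carries two time stamps: the time $\phi_2(t)$ at which it was taken, and the time $\phi_0(t)$ at which the input then acting was sent. Thus the controller learns
\[
d(t)=(D_0(t),D_2(t))
\]
at time $t$. Let $\Omega$ be the set of all paths $d$ allowed by the assumptions. With locally uniform convergence, it is a compact metrizable space. A \emph{family} is a nonempty closed shift-invariant set $\F\subset\Omega$.

An input sent at time $t$ arrives at $\sigma(t)=\phi_1^{-1}(t)$, so the prediction horizon is $\psi(t)=\sigma(t)-t$. We have $\sigma=\phi_2\circ\phi_0^{-1}$, $\dot\phi_0\ge\underline\pi^2$ and $t\le\phi_0^{-1}(t)\le t+R$. Hence, for $d,\tilde d\in\Omega$ and $L>R$,
\begin{equation}\label{eq:lip}
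\|\sigma-\tilde\sigma\|_{[0,L-R]}\le(1+\overline\pi/\underline\pi^2)\,\|d-\tilde d\|_{[0,L]} .
\end{equation}
In particular, the horizon is known at most $R$ time units after it was needed. We measure performance by
\begin{equation}
\Gamma(t)=|Z(t)|+\|U\|_{[t-R,t]},\qquad \Lambda=\limsup_{t\to\infty}\frac{\ln\Gamma(t)}{t}.
\end{equation}

\begin{definition}[Policy]
A policy is a jointly measurable rule $U(t)=\mathsf U(t,d,x,\omega)$, $t\ge0$, that is locally bounded in $t$ and depends on $d$ only through its restriction to $(-\infty,t]$. Here $x=Z(0)$, the plant moves freely with zero input before time $0$, and $\omega$ is a random seed. We write $\bar\Lambda(d,\omega)$ for the largest value of $\Lambda$ as $x$ ranges over the $n$ coordinate vectors.
\end{definition}

The output up to time $t$ is determined by $x$ and by $U$ and $d$ up to time $t$. Every causal output feedback with a well-posed measurable closed loop therefore induces a policy, whether it is nonlinear, adaptive or learned. Throughout, the delay is \emph{exogenous}: it is either fixed or drawn independently of the seed, and it does not react to the state or the input.

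\begin{definition}[Delay exponent]\label{def:chi}
A kernel of length $L>R$ is a bounded Borel map $K:\R\times\Omega\to\R^{m\times n}$ such that $K(t,d)$ vanishes for $t\notin[0,L-R]$ and depends only on the restriction of $d$ to $(-\infty,t]$. The input $U(t)=K(t,d)Z(0)$ gives $Z(L)=\Phi_K(d)Z(0)$, where
\begin{equation}\label{eq:Phi}
\Phi_K(d)=e^{AL}+\int_0^Le^{A(L-s)}BK(\phi_1(s),d)\,ds
=e^{AL}\Big(I+\int_0^{L-R}e^{-A\sigma(t)}BK(t,d)\dot\sigma(t)\,dt\Big).
\end{equation}
For a shift-invariant probability measure $P$ on $\Omega$, and for a family $\F$, define
\begin{equation}\label{eq:chi}
\chi(P)=\inf_{L,K}\frac1L\int\ln\|\Phi_K\|\,dP,\qquad
\chi(\F)=\sup\{\chi(P):\ P\text{ invariant},\ P(\F)=1\}.
\end{equation}
\end{definition}

The choice $K=0$ shows that both numbers lie in $[-\infty,\|A\|]$. For a single path $d$, let $\mathcal V(d)$ be the set of weak limit points, as $t\to\infty$, of the empirical measures $t^{-1}\int_0^t\delta_{S_sd}\,ds$. This set is nonempty and consists of invariant measures. They are carried by any family that contains $d$.

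\section{Output-feedback control design}\label{sec:design}

The design rests on two facts. The matrix $\Phi_K(d)$ does not depend on the state, so the time stamps show how well any kernel would have performed, whether or not it was used. Moreover, countably many kernels suffice for all $P$ together.

\begin{lemma}[Dictionary of kernels]\label{lem:dict}
There are continuous kernels $K_j$ of lengths $L_j$, and numbers $\eta_j,\delta_j>0$, $j=1,2,\dots$, with the following properties. The kernel $K_j$ vanishes for $t\notin[\eta_j,L_j-R-\eta_j]$, where $2\eta_j<L_j-R$, and it involves only finitely many values of $d$. The function
\[
g_j(d)=L_j^{-1}\ln\big(\|\Phi_{K_j}(S_{-L_j}d)\|+\delta_j\big)
\]
is continuous and depends only on $d$ over a bounded subinterval of $(-\infty,0]$. For every invariant $P$,
\begin{equation}\label{eq:dict}
\chi(P)=\inf_j\int g_j\,dP .
\end{equation}
\end{lemma}

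The proof is in \ref{app:dict}. By \eqref{eq:dict}, $\chi$ is upper semicontinuous, so the supremum in \eqref{eq:chi} is attained.

The controller has three levels.
\begin{enumerate}
\item \emph{Block.} Suppose $U=0$ on $[t-R-\eta_j,t)$. A block of type $j$ started at time $t$ reconstructs the state and applies the kernel:
\begin{subequations}\label{eq:law}
\begin{align}
\hat Z(t)&=\operatorname*{argmin}_{z}\int_{t-\eta_j}^t\big|Y(s)-Ce^{A(\phi_2(s)-t)}z\big|^2ds,\label{eq:obs}\\
U(t+s)&=K_j(s,S_td)\,\hat Z(t),\qquad 0\le s<L_j .
\end{align}
\end{subequations}
The input is zero during the last $R+\eta_j$ time units, so another block can follow immediately.

No input acts on the plant during $[\phi_2(t-\eta_j),t]$. Also, $\phi_2$ maps $[t-\eta_j,t]$ onto a subinterval of $[t-L_j,t]$ of length at least $\underline\pi\eta_j$, with slope at most $\overline\pi$. By observability, \eqref{eq:obs} is exact without disturbances, and its gain is bounded uniformly over $\Omega$. Hence there is a constant $c_j$ such that, with $\nu=\|(w,v)\|_{[t-L_j,t+L_j]}$,
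\begin{equation}\label{eq:block}
|Z(t+L_j)-\Phi_{K_j}(S_td)Z(t)|\le e^{c_j}\nu,\qquad
\|(Z,U)\|_{[t,t+L_j]}\le e^{c_j}(|Z(t)|+\nu).
\end{equation}
We enlarge $c_j$ so that $c_j\ge\max\{1,\|A\|,L_j,\sup|g_j|\}$ and so that $K_j$ and $g_j$ do not involve $d$ before time $-c_j$.

\item \emph{Stage.} A stage of type $j$ on an interval $[s,s+i]$ draws $\vartheta$ uniformly from $[0,L_j)$. Starting at $s+L_j+\vartheta$, it runs as many consecutive blocks of type $j$ as fit in the interval. The input is zero for the rest of the stage.

\item \emph{Epoch.} Epoch $i$ occupies $[t_i,t_{i+1}]$, where $t_{i+1}=t_i+i^2$, and consists of $i$ stages of length $i$. The type of the stage starting at time $s$ is drawn from $J_i=\{j\le i:c_j\le i^{1/4}\}$ with probabilities proportional to
\begin{equation}\label{eq:weights}
\exp\Big(-i^{-7/4}\int_{t_i}^sg_j(S_td)\,dt\Big).
\end{equation}
All draws are independent. The first epoch has an index $i_0\ge5$ with $J_{i_0}\ne\emptyset$. It starts at $t_{i_0}=3R+i_0$, and $U=0$ on $[0,t_{i_0}]$.
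\end{enumerate}

The law is causal, and it is linear in $Y$ for each delay and seed. It depends only on $A,B,C,R,\underline\pi,\overline\pi$. By the first formula in \eqref{eq:Phi}, it never evaluates the prediction horizon.

\begin{lemma}[One epoch]\label{lem:epoch}
Fix $d\in\Omega$ and let $\nu_i=\|(w,v)\|_{[t_i,t_{i+1}]}$. There is a random variable $\Xi_i$, depending only on $d$ and the draws of epoch $i$, such that
\begin{align}
|Z(t_{i+1})|&\le e^{\Xi_i}|Z(t_i)|+M_i\nu_i,\label{eq:e1}\\
\Gamma(t)&\le M_i(|Z(t_i)|+\nu_i),\qquad t\in[t_i,t_{i+1}],\label{eq:e2}\\
\E\,\Xi_i&\le\min_{j\in J_i}\int_{t_i}^{t_{i+1}}g_j(S_td)\,dt+O(i^{7/4}\ln i),\label{eq:e3}\\
\E\,e^{p(\Xi_i-\E\Xi_i)}&\le e^{p^2i^{7/2}/2},\qquad p>0.\label{eq:e4}
\end{align}
Here $M_i\ge1$ is deterministic, $|\Xi_i|+\ln M_i=O(i^{9/4})$, and all bounds are uniform in $d$.
\end{lemma}

\begin{proof}
Consider a stage of type $j$ on $[s,s+i]$. Let $X$ be the sum of $L_jg_j(S_td)$ over the end times $t$ of its blocks, so that $|X|\le i^{5/4}$. Outside the blocks the plant moves freely, for at most $3L_j$ time units. Without disturbances, the stage therefore multiplies $|Z|$ by at most $\exp(X+3\sqrt i)$. The end times are the points $s+2L_j+\vartheta+kL_j\le s+i$ with $k\ge0$. Averaging over $\vartheta$ gives
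\[
\E[X\mid j]=\int_{s+2L_j}^{s+i}g_j(S_td)\,dt\le\int_s^{s+i}g_j(S_td)\,dt+2\sqrt i .
\]
Let $\Xi_i$ be the sum of $X+3\sqrt i$ over the $i$ stages.

We use the standard bound for exponential weights \cite[Theorem 2.2]{cbl}. With $N$ options, $i$ rounds, losses in $[-\ell,\ell]$ and learning rate $\kappa$, the expected total loss exceeds that of the best option by at most $\kappa^{-1}\ln N+\kappa i\ell^2/2$. Taking the stage integrals of $g_j$ as losses, with $N\le i$, $\ell=i^{5/4}$ and $\kappa=i^{-7/4}$, yields \eqref{eq:e3}.

The weights \eqref{eq:weights} depend only on $d$, so the variables $X$ of different stages are independent. Hoeffding's lemma gives \eqref{eq:e4}.

Finally, any run of consecutive blocks and idle intervals within the epoch has gain at most $\exp(i^{9/4})$. There are at most $i^2/R$ blocks, and $U=0$ on $[t_i-R,t_i]$. Linearity and \eqref{eq:block} now give \eqref{eq:e1} and \eqref{eq:e2}.
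\end{proof}

\section{Optimality and stability of the closed-loop design}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Consider the controllable and observable plant \eqref{eq:plant} with $w=v=0$ and exogenous delays satisfying Assumptions \ref{as:1} and \ref{as:2}.
\begin{enumerate}
\item[(a)] For every $d\in\Omega$, the controller of Section \ref{sec:design} satisfies, almost surely and for all bounded initial data,
\[
\Lambda\le\sup_{P\in\mathcal V(d)}\chi(P).
\]
\item[(b)] For every family $\F$ and every $d\in\F$, this controller achieves $\Lambda\le\chi(\F)$ almost surely. Conversely, if some policy achieves $\bar\Lambda\le\beta$ almost surely for every $d\in\F$, then $\beta\ge\chi(\F)$.
\item[(c)] If $d$ is random with a stationary ergodic law $P$, then every policy has $\bar\Lambda\ge\chi(P)$ almost surely, and this controller has $\bar\Lambda=\chi(P)$ almost surely.
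\end{enumerate}
\end{theorem}

The competitors in (b) and (c) may be designed for the given family or law. They also know the initial state and the infinite past of the delay. None of this improves the rate.

Theorem \ref{thm:main} is asymptotic. A uniform and robust estimate is obtained by repeating one epoch index $i$ forever. We call this the \emph{frozen} controller. It has finite memory and bounded gains.

\begin{corollary}\label{cor:iss}
A family $\F$ admits a policy with $\bar\Lambda<0$ almost surely for every $d\in\F$ if and only if $\chi(\F)<0$. In that case, let $0<\lambda<-\chi(\F)$. For every sufficiently large $i$ there are $p\in(0,1]$ and $M,\epsilon^*>0$ such that the frozen controller satisfies
\begin{equation}\label{eq:iss}
\E\,\Gamma(t)^p\le Me^{-p\lambda t}\Gamma(0)^p+M\|(w,v)\|_{[0,\infty)}^p,\qquad t\ge0 .
\end{equation}
This holds for all bounded deterministic $w,v$, and for every $d\in\Omega$ that, on each interval of length $2i^2$, is within $\epsilon^*$ of some member of $\F$.
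\end{corollary}

The same limit governs the classical problem in which the input delay is not measured.

\begin{corollary}\label{cor:blind}
Theorem \ref{thm:main} also holds for a controller that has access only to $Y$ and to the past and present values of $D_2$.
\end{corollary}

That controller adds a vanishing probing signal and differentiates the output. We make no robustness claim for it.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first compare the controller with each kernel in the dictionary. We then extract kernels from an arbitrary policy.

\step{Step 1: The upper bounds.}
By \eqref{eq:e4}, the probability that $\Xi_i-\E\Xi_i>i^{7/4}\ln i$ is at most $\exp(-(\ln i)^2/2)$, which is summable. Each $j$ belongs to $J_i$ for all large $i$. By \eqref{eq:e3} and the Borel--Cantelli lemma, almost surely and for every $j$,
\[
\Xi_i\le\int_{t_i}^{t_{i+1}}g_j(S_td)\,dt+o(i^2).
\]
Since $t_i\sim i^3/3$ and $\ln M_i=o(i^3)$, the bounds \eqref{eq:e1} and \eqref{eq:e2} give
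\begin{equation}\label{eq:regret}
\ln\Gamma(t)\le\int_0^tg_j(S_sd)\,ds+o(t)\qquad\text{for every }j.
\end{equation}
Choose a sequence of times along which $t^{-1}\ln\Gamma(t)\to\Lambda$ and the empirical measures converge to some $P\in\mathcal V(d)$. As $g_j$ is continuous, \eqref{eq:regret} gives $\Lambda\le\int g_j\,dP$ for every $j$. Hence $\Lambda\le\chi(P)$ by \eqref{eq:dict}. This proves (a) and the first assertion of (b). If $P$ is ergodic, Birkhoff's theorem gives $\mathcal V(d)=\{P\}$ for $P$-almost every $d$, which proves the upper bound in (c).

\step{Step 2: From a policy to kernels.}
Put $\bar a=\|A\|+1$. We claim that, for every policy and every invariant $P$,
\begin{equation}\label{eq:conv}
\chi(P)\le\E\min\{\bar\Lambda,\bar a\},
\end{equation}
where the expectation is over $d\sim P$ and the seed.

Let $\mathbf U(t,d,\omega)$ and $\mathbf Z(t,d,\omega)$ be the matrices whose columns are the inputs and states produced from the $n$ coordinate vectors. Fix $N>0$ and $L>R$. Define $K_\omega(t,d)=\mathbf U(t,d,\omega)$ if $0\le t\le L-R$ and $\|\mathbf U(t,d,\omega)\|\le Ne^{\bar at}$. Otherwise set $K_\omega(t,d)=0$. For each seed this is a kernel of length $L$, so
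\[
\chi(P)\le\E\,L^{-1}\ln\|\Phi_{K_\omega}\| .
\]
By \eqref{eq:Phi}, we always have $\|\Phi_{K_\omega}\|\le(1+N\|B\|)e^{\bar aL}$.

Let $G_N$ be the event that $\|\mathbf U(t)\|\le Ne^{\bar at}$ for almost every $t\ge0$. On $G_N$, the matrix $\Phi_{K_\omega}$ differs from $\mathbf Z(L)$ only by the effect of inputs sent during $[L-R,L]$. Its norm is thus at most a constant times the largest of the $n$ values of $\Gamma(L)$. The reverse Fatou lemma, applied as $L\to\infty$ through the integers, gives
\[
\chi(P)\le\E\big[\min\{\bar\Lambda,\bar a\}\mathbf 1_{G_N}+\bar a\,\mathbf 1_{G_N^c}\big].
\]
The events $G_N$ increase with $N$, and their union contains $\{\bar\Lambda<\bar a\}$. Monotone convergence proves \eqref{eq:conv}. Applying it to each invariant $P$ carried by $\F$ proves the converse in (b).

\step{Step 3: The almost sure lower bound.}
Let $P$ be ergodic, and suppose that some policy has $\bar\Lambda<\chi(P)$ with positive probability. Then there are a real $\beta<\chi(P)$ and a seed, which we fix, such that $G=\{d:\bar\Lambda\le\beta\}$ has $P(G)>0$.

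Let $\mathcal G_t$ be the $\sigma$-field generated by $d$ up to time $t$, and let $\gamma\in(0,1)$. By L\'evy's zero--one law, there is $s>0$ such that $F=\{P(G\mid\mathcal G_s)>1-\gamma\}$ has positive probability. The time-$T$ map of an ergodic flow is ergodic for all but countably many $T$ \cite{ps}. Choose such a $T\ge s+R$.

Define a new policy by successive trials $k=0,1,\dots$. Trial $k$ applies
\[
U(kT+t)=\mathbf U(t,S_{kT}d)\,Z(kT),\qquad 0\le t\le s .
\]
If $S_{kT}d\in F$, this formula is kept for all $t>s$. Otherwise the input is zero until trial $k+1$. The policy is causal, since \eqref{eq:lip} shows that $Z(kT)$ is determined by $Z(0)$ and by $d$ up to time $kT$.

The first index $k^*$ with $S_{k^*T}d\in F$ is almost surely finite, and $\{k^*=k\}\in\mathcal G_{kT+s}$. By invariance, $P(S_{k^*T}d\in G)\ge1-\gamma$. On this event, superposition shows that the new policy has $\bar\Lambda\le\beta$. Now \eqref{eq:conv} gives $\chi(P)\le(1-\gamma)\beta+\gamma\bar a$. This is a contradiction for small $\gamma$, which completes the proof of (c).
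\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iss}]
Necessity follows from \eqref{eq:conv} applied to a maximizing $P$. Sufficiency follows from Theorem \ref{thm:main}(b).

Choose $\gamma>0$ with $\chi(\F)<-\lambda-3\gamma$. For all large $i$,
\[
\min_{j\in J_i}\frac1{i^2}\int_0^{i^2}g_j(S_td)\,dt\le-\lambda-3\gamma\qquad\text{for all }d\in\F .
\]
Indeed, the empirical measures of a sequence of counterexamples would have an invariant limit point $P$, carried by $\F$, with $\int g_j\,dP\ge-\lambda-3\gamma$ for every $j$. This would contradict \eqref{eq:dict}.

Take $i$ so large that, in addition, the remainder in \eqref{eq:e3} is at most $\gamma i^2$. By uniform continuity of the finitely many $g_j$, there is $\epsilon^*>0$ such that $\E\Xi\le-(\lambda+\gamma)i^2$ in every epoch, for every $d$ as in the statement. With $p=\min\{1,2\gamma i^{-3/2}\}$, \eqref{eq:e4} gives $\E e^{p\Xi}\le e^{-p\lambda i^2}$. The variable $\Xi$ is independent of the state at the starting time $s$ of its epoch, so \eqref{eq:e1} yields
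\[
\E|Z(s+i^2)|^p\le e^{-p\lambda i^2}\E|Z(s)|^p+M_i^p\|(w,v)\|_{[0,\infty)}^p .
\]
Iterating and using \eqref{eq:e2} proves \eqref{eq:iss}. The initial idle interval only affects $M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:blind}]
Let $r\ge1$ be the least integer with $CA^{r-1}B\ne0$, and choose $\bar u$ with $CA^{r-1}B\bar u\ne0$. Enumerate the positive rationals as $q_1,q_2,\dots$, and choose distinct numbers $0<a_k\le2^{-k}e^{-q_k^2}$. Add to the input the signal
\[
\bar u\sum_ka_k\mathbf 1_{[0,q_k)}(t),
\]
whose norm is at most $|\bar u|e^{-t^2}$. The rest of the input is continuous for $t>0$.

At time $t>2R$, the controller knows $CZ=Y\circ\phi_2^{-1}$ on $(R,\phi_2(t)]$. It therefore knows $(CZ)^{(r-1)}=CA^{r-1}Z$ there. The one-sided derivatives of this function differ by $a_kCA^{r-1}B\bar u$ at $\sigma(q_k)$ and agree elsewhere. This determines $\phi_1$ on a dense subset of $(R,\phi_2(t))$, and hence $D_0(t)$ by continuity. So the law of Section \ref{sec:design} can be run.

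Regard the added signal as a disturbance. Then $M_i\nu_i\le e^{-ci^6}$ for some $c>0$ and all large $i$, whereas $\sum_{l\le i}|\Xi_l|=O(i^{13/4})$. Hence \eqref{eq:e1} gives $|Z(t_i)|+\nu_i=O(\exp\sum_{l<i}\Xi_l)$, and \eqref{eq:regret} is unchanged.
\end{proof}

\section{Delays that can be compensated at every rate}\label{sec:entropy}

We now estimate $\chi$ from properties of the delay alone. Fix $T>R$. A \emph{forecast} is a Borel map $d\mapsto\hat d\in\Omega$ that depends only on the restriction of $d$ to $(-\infty,0]$. For invariant $P$, let
\[
p_P(\epsilon)=\sup_{\text{forecasts}}P\big(\|d-\hat d\|_{[0,T]}\le\epsilon\big).
\]
For a family $\F$, let $\mathcal N(\epsilon,L)$ be the least number of paths in $\Omega$ such that every member of $\F$ is within $\epsilon$ of one of them on $[0,L]$. Define
\[
H(\epsilon)=\limsup_{L\to\infty}\frac{\ln\mathcal N(\epsilon,L)}L,\qquad
\Delta(\F)=\liminf_{\epsilon\to0}\frac{R\,H(\epsilon)}{\ln\ln(1/\epsilon)} .
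\]
The topological entropy of $\F$ is $\sup_\epsilon H(\epsilon)$. If it is finite, then $\Delta(\F)=0$.

\begin{theorem}\label{thm:guess}
There is a constant $c$, depending only on the plant and on $T,R,\underline\pi,\overline\pi$, such that for every invariant $P$ and every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:guess}
T\chi(P)\le\ln c-p_P(\epsilon)\ln(1/\epsilon).
\end{equation}
If $P$ is carried by $\F$, then $p_P(\epsilon)\ge e^{-TH(\epsilon)}$. Consequently, $\Delta(\F)<1$ implies $\chi(\F)=-\infty$.
\end{theorem}

Uniform accuracy of the horizon, as required in \cite{bks}, is thus far from necessary for almost sure convergence. A forecast that is rarely right is enough, provided that it is then very accurate.

\begin{proof}
\step{Step 1: A deadbeat pulse for the forecast horizon.}
Let $\hat\sigma$ be the arrival map of a forecast $\hat d$. On $[0,T-R]$, put $\rho(t)=t(T-R-t)$ and
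\[
W=\int_0^{T-R}\rho\,e^{-A\hat\sigma}BB^\top e^{-A^\top\hat\sigma}\dot{\hat\sigma}\,dt,\qquad
K(t,d)=-\rho(t)B^\top e^{-A^\top\hat\sigma(t)}W^{-1}.
\]
The map $\hat\sigma$ sends the middle third of $[0,T-R]$ onto a subinterval of $[0,T]$ of length at least $(T-R)/(3\overline\pi)$. By controllability, $W^{-1}$ is uniformly bounded. So $K$ is a kernel of length $T$ that is uniformly Lipschitz in $t$ and vanishes at $0$ and $T-R$. By construction, $I+\int e^{-A\hat\sigma}BK\dot{\hat\sigma}\,dt=0$.

Let $\Psi(s)=\int_0^se^{-Ar}dr$. Integration by parts in \eqref{eq:Phi} gives
\[
\Phi_K(d)=-e^{AT}\int_0^{T-R}\big(\Psi(\sigma(t))-\Psi(\hat\sigma(t))\big)B\,\partial_tK(t,d)\,dt .
\]
By \eqref{eq:lip} and boundedness of the delays, $\|\Phi_K(d)\|\le c\min\{1,\|d-\hat d\|_{[0,T]}\}$. Taking logarithms and integrating proves \eqref{eq:guess}.

\step{Step 2: Forecasting from a cover.}
Let $d^1,\dots,d^Q$ be an $\epsilon$-cover of $\F$ on $[0,NT]$, with $Q=\mathcal N(\epsilon,NT)$. For $d\in\F$, put
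\[
V_k(d)=\{l:\|d-d^l\|_{[0,kT]}\le\epsilon\},\qquad 0\le k\le N .
\]
These sets decrease, and $V_N\neq\emptyset$. The ratios $\#V_{k+1}/\#V_k$ have product at least $1/Q$, so their arithmetic mean is at least $Q^{-1/N}$. Hence, for some $k$, the expectation of $\#V_{k+1}/\#V_k$ under $P$ is at least $Q^{-1/N}$.

Under a uniformly random ordering of the cover, this ratio is the probability that the first element of $V_k$ lies in $V_{k+1}$. Some fixed ordering therefore succeeds with $P$-probability at least $Q^{-1/N}$. Shifting time by $kT$ turns this rule into a forecast, defined to be a fixed path when $V_k$ is empty. Letting $N\to\infty$ gives $p_P(\epsilon)\ge e^{-TH(\epsilon)}$.

If $\Delta(\F)<1$, choose $T>R$ and $b<1$ such that $TH(\epsilon)\le b\ln\ln(1/\epsilon)$ along a sequence $\epsilon\to0$. Along this sequence, $p_P(\epsilon)\ln(1/\epsilon)\ge(\ln(1/\epsilon))^{1-b}\to\infty$.
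\end{proof}

Neither the threshold nor the randomization can be improved upon.

\begin{theorem}\label{thm:sharp}
For every $b>1$ there is $a_0$, depending only on $b,\underline\pi,\overline\pi$, with the following property. If $A$ has a real eigenvalue $a\ge a_0/R$, then $\Omega$ contains families $\F$ and $\F'$ of smooth, strictly positive delays such that:
\begin{enumerate}
\item[(a)] $\Delta(\F)\le b$ and $\chi(\F)>0$. In particular, no policy keeps $\Gamma$ almost surely bounded for all $d\in\F$ and all initial states.
\item[(b)] $\F'$ has finite entropy, so $\chi(\F')=-\infty$. Yet every deterministic policy has $\bar\Lambda>0$ for some $d\in\F'$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build delays that embed the scalar model of \cite{rs} in the plant.

\step{Step 1: The delays.}
Let $\tau\in(R/2,R)$ and $\eta=(R-\tau)/3$. Take a smooth function $\zeta$ supported in $[0,\tau+\eta]$, with $\dot\zeta>0$ on $(0,\eta)$, $\zeta=1$ on $[\eta,\tau]$, and $\zeta(t+\tau)=1-\zeta(t)$ on $[0,\eta]$. We may require $|\dot\zeta|\le2/\eta$. For a compact set $E\subset[1,2]$ and $\theta\in E^{\mathbb Z}$, set $D_2\equiv\eta$ and
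\begin{equation}\label{eq:family}
\sigma(t)=t+R-\eta-\frac1a\ln\sum_k\theta_k\zeta(t-k\tau).
\end{equation}
The sum lies in $[1,2]$. If $aR$ is large in terms of $\tau/R,\underline\pi,\overline\pi$, then Assumption \ref{as:2} holds and $R-\eta\le D_0\le R$.

Let $\F_E$ be the set of all time shifts of these delays. It is a continuous image of $E^{\mathbb Z}\times[0,\tau]$, so it is a family. On $[0,L]$, a member depends on the shift and on $L/\tau+O(1)$ symbols $\theta_k$, with a sup-norm Lipschitz constant independent of $L$. Thus, for some constant $c'$,
\begin{equation}\label{eq:H}
H(\epsilon)\le\tau^{-1}\ln N_E(\epsilon/c'),
\end{equation}
where $N_E(\epsilon)$ is the least number of intervals of length $\epsilon$ that cover $E$.

\step{Step 2: A scalar recursion.}
Let $\xi^\top A=a\xi^\top$ with $\xi\ne0$. Run any policy from a coordinate vector with $\xi^\top Z(0)\ne0$, and put $z=\xi^\top Z$ and $u=\xi^\top BU$. By \eqref{eq:family},
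\[
e^{-a\sigma(t)}z(\sigma(t))=z(0)+\sum_k\theta_k\int_0^th_ku\,ds,\qquad
h_k(s)=-\frac1a\frac{d}{ds}\Big(e^{-a(s+R-\eta)}\zeta(s-k\tau)\Big).
\]
Define $u_k=\int_0^\infty h_ku\,ds$, which vanishes for $k<-1$, and let
\begin{equation}\label{eq:scalar}
x_{-1}=z(0),\qquad x_{k+1}=x_k+\theta_ku_k .
\end{equation}
The symbols $\theta_l$ with $l\ge k$ do not affect $\sigma$ up to time $k\tau$. So they do not affect $d$ up to time $k\tau+R-\eta=(k+1)\tau+2\eta$, which is after the support of $h_k$. Therefore $x_k$ and $u_k$ depend only on the seed and on $\theta_l$ for $l<k$.

For $k\ge0$ we have
\[
x_k=e^{-a\sigma(k\tau)}z(\sigma(k\tau))+\theta_{k-1}\int_{k\tau}^{k\tau+\eta}h_{k-1}u\,ds .
\]
Hence $|x_k|$ is at most a constant times $e^{-ak\tau}\sup_{[k\tau,k\tau+R]}\Gamma$, and
\begin{equation}\label{eq:lower}
\bar\Lambda\ge a+\limsup_{k\to\infty}\frac{\ln|x_k|}{k\tau}.
\end{equation}
We may assume $b<4$, and we take $\tau=R/\sqrt b$.

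\step{Step 3: Proof of (b).}
Let $\F'=\F_{\{1,2\}}$, which has finite entropy by \eqref{eq:H}. Fix $\theta_k=1$ for $k<-1$. Since $x_k=2(x_k+u_k)-(x_k+2u_k)$, against a deterministic policy the remaining symbols can be chosen successively so that $|x_{k+1}|\ge|x_k|/3$. For the resulting fixed delay, $\bar\Lambda\ge a-\tau^{-1}\ln3$. This is positive for large $aR$.

\step{Step 4: Proof of (a).}
We use a classical thin Cantor set of positive logarithmic capacity; compare \cite{ransford}. Let $\kappa=2^{1/\sqrt b}\in(1,2)$ and $r_l=3^{-l}\exp(-\kappa^l)$. Let $E$ consist of the numbers $1+\sum_{l\ge1}\beta_lr_l$ with $\beta_l\in\{0,1\}$, and let $\mu$ be their law under independent fair digits. The set $E$ is covered by $2^l$ intervals of length $\exp(-\kappa^l)$. Thus $N_E(\epsilon)\le2(\ln(1/\epsilon))^{\sqrt b}$ for small $\epsilon$, and \eqref{eq:H} gives $\Delta(\F_E)\le b$.

Two points whose digits first differ in position $l$ are at least $r_l/2$ apart. An open interval of radius $r_l/4$ therefore has $\mu$-measure at most $2^{-l}$. Since $\kappa<2$,
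\[
c_\mu:=\sup_{y\in\R}\int\ln\Big(1+\frac2{|y-\theta|}\Big)d\mu(\theta)\le\sum_{l\ge1}2^{1-l}\ln(1+8/r_l)<\infty .
\]
Draw the $\theta_k$ independently from $\mu$. If $u_k\ne0$, put $y=-x_k/u_k$. Then
\[
|x_k/x_{k+1}|=|y|/|y-\theta_k|\le1+2/|y-\theta_k| .
\]
Consequently all $x_k$ are almost surely nonzero, and $\E\ln^+|x_k/x_{k+1}|\le c_\mu$. By Fatou's lemma, the event
\[
\liminf_{k\to\infty}\frac1k\sum_{0\le l<k}\ln^+|x_l/x_{l+1}|\le c_\mu
\]
has positive probability. On this event, \eqref{eq:lower} gives $\bar\Lambda\ge a-c_\mu/\tau$.

This applies in particular to the controller of Section \ref{sec:design}. Theorem \ref{thm:main}(b) then gives $\chi(\F_E)\ge a-c_\mu/\tau$, which is positive for large $aR$.
\end{proof}

\section{Examples}\label{sec:examples}

In each example, the delays are assumed to satisfy Assumptions \ref{as:1} and \ref{as:2}.

\emph{Delays generated by finite-dimensional dynamics:} Suppose that, for $t\ge0$, $(D_1,D_2)$ is a continuous function of a bounded solution of an autonomous, locally Lipschitz ODE on $\R^q$. Every $P\in\mathcal V(d)$ is carried by the family generated by the $\omega$-limit set of that solution. Gr\"onwall's inequality gives $\mathcal N(\epsilon,L)\le c(\epsilon)e^{q\ell L}$, where $\ell$ is a Lipschitz constant on that set. The entropy is finite, so $\Lambda=-\infty$ almost surely. The controller knows neither the ODE nor its dimension. The delays $a+b/(1+t)+\alpha\sin(\omega t+\varphi)$ used in \cite{bks} are of this form, as are delays driven by a chaotic oscillator.

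\emph{Random delays with quiet periods:} Suppose a stationary ergodic $d$ is constant on $[0,T]$ with positive probability, for some $T>R$. The constant forecast bounds $p_P(\epsilon)$ away from zero, so $\chi(P)=-\infty$. Nothing further is required of the delay outside these periods, however rare they are.

\emph{A finite exponent in closed form:} Take $A=a$ and $B=C=1$. Consider the family \eqref{eq:family} with $E=[1,2]$, $\tau=3R/4$, and $aR$ large enough for admissibility. Then
\begin{equation}\label{eq:exact}
\chi(\F_E)=a-\tau^{-1}\ln(3+2\sqrt2),
\end{equation}
whereas Step 3 above shows that deterministic policies cannot guarantee less than $a-\tau^{-1}\ln3$.

To prove \eqref{eq:exact}, we use the logarithmic potential of the arcsine law \cite{ransford}, as is done for random step sizes in \cite{ap}. If $y$ has the arcsine law on an interval $[r,2r]$, then
\[
\E\ln|1-s/y|\ge-\ln(3+2\sqrt2)\quad\text{for all }s\in\R,
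\]
with equality for $s\in[r,2r]$. The variance of $\ln|1-s/y|$ is bounded uniformly in $s$. For the lower bound, let the $1/\theta_k$ be independent with the arcsine law on $[1/2,1]$. Apply the martingale strong law to $\ln|x_{k+1}/x_k|$, and then use \eqref{eq:lower} and Theorem \ref{thm:main}(b).

For the upper bound, let $P$ be invariant and carried by $\F_E$. By invariance, almost every $d$ is either constant on $\R$ or nonconstant on $(-\infty,0]$. In the first case, the deadbeat pulse for the constant forecast is exact. In the second case, the past reveals the position of the grid $k\tau$. Send a constant pulse on each interval $[(k+1)\tau-\eta,(k+1)\tau]$. It affects only $u_k$, and $x_k$ is known when it starts because $R+2\eta\le2\tau$. Choose its height so that $u_k=-x_k/y_k$, where the $y_k$ are independent with the arcsine law on $[1,2]$. Then $x_{k+1}=(1-\theta_k/y_k)x_k$. The strong law bounds $\bar\Lambda$ by the right side of \eqref{eq:exact}, and \eqref{eq:conv} completes the proof.

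\section{Conclusion}

For controllable and observable linear plants with bounded, exogenous delays obeying two-sided rate bounds, we identified the best almost sure exponential rate that can be reached without preview. One randomized linear controller attains it for every family of delays and every stationary ergodic law. Convergence is faster than any exponential below an entropy threshold of $\ln\ln(1/\epsilon)$ per round trip, and this threshold is sharp.

These results concern rates rather than transients. The learning phase may be very long, the moment order in \eqref{eq:iss} may be small, and $\chi$ need not have a closed form. Offline training as in \cite{bks} may shorten the transient by supplying good kernels for the front of the dictionary. The borderline case $\Delta(\F)=1$, sharpness for plants whose unstable modes are all complex, and state-dependent delays are not settled here.

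\appendix
\section{Proof of Lemma \ref{lem:dict}}\label{app:dict}

\begin{proof}
Call a kernel \emph{elementary} if its length $L$ is rational and it is a finite sum of terms
\[
f(t)\,\Pi\big(d(r_1),\dots,d(r_k)\big).
\]
Here $f$ is continuous and piecewise linear, with rational nodes and values, and is supported in some $[r,r']\subset(0,L-R)$. The times $r_1,\dots,r_k\le r$ are rational, and $\Pi$ is a matrix polynomial with rational coefficients. Let $(K_j,\delta_j)$ enumerate all pairs consisting of an elementary kernel and a positive rational. This list does not depend on $P$.

The map $d\mapsto\phi_1=\phi_0\circ\phi_2^{-1}$ is continuous, so the first formula in \eqref{eq:Phi} shows that $g_j$ is continuous. The second formula and \eqref{eq:lip} show that $g_j$ depends only on a bounded part of the past. For invariant $P$, the definition of $\chi$ gives $\chi(P)\le\int g_j\,dP$.

For the reverse inequality, let $K$ be any kernel of length $L$. Increasing the length to $L'$ multiplies $\Phi_K$ by $e^{A(L'-L)}$, so it suffices to treat rational $L$. Take a time grid of small rational step. On each cell, replace $K(t,d)$ by its average over the preceding cell, and restrict the result to $[0,L-R]$. As the step tends to zero, these kernels converge to $K$ in $L^1(dt)$ for each $d$. By bounded convergence, they converge in $L^1(dt\otimes P)$.

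The value on a cell that starts at $r$ is a bounded Borel function of the stopped path $d(\min\{\cdot,r\})$. Stopped paths form a compact subset of $\Omega$, and evaluations at rational times up to $r$ separate them. By the Stone--Weierstrass theorem and the density of continuous functions in $L^1$, this value is an $L^1(P)$ limit of polynomials $\Pi$ as above. The indicator of the cell is an $L^1$ limit of functions $f$ supported inside it. Hence $K$ is an $L^1(dt\otimes P)$ limit of elementary kernels $K'$.

By \eqref{eq:Phi}, $\|\Phi_K-\Phi_{K'}\|$ is at most a constant times $\int\|K-K'\|\,dt$. Since $x\mapsto\ln(x+\delta)$ is Lipschitz on $[0,\infty)$, we obtain
\[
\inf_j\int g_j\,dP\le\frac1L\int\ln(\|\Phi_K\|+\delta)\,dP
\]
for every rational $\delta>0$. Letting $\delta\downarrow0$ by monotone convergence, and then taking the infimum over $L$ and $K$, proves \eqref{eq:dict}.
\end{proof}

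\end{document}
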